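# Minimal Impulse Counts for Local Stabilization of Uncertain Nonlinear Systems with Actuation Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many impulses are needed to stabilize a nonlinear system locally when each impulse acts after a delay $\tau>0$. The state is measured exactly and the impulses are fully actuated. The autonomous vector field is known only through a growth rate $\mu$ and a bound on its $C^s$ norm, $s>1$. In dimension $n\ge2$, we prove that a deterministic causal controller can stabilize all these plants uniformly, with at most $\bar N(t)$ impulses up to each time $t$, if and only if $I=\int_0^\infty s^{-\bar N(t)}\,dt$ is finite. The largest radius of admissible initial states is $e^{-(\mu+o(1))I}$ as $I\to\infty$. Hence the optimal worst-case count on $[0,T]$ is $(1+o(1))\log_sT$, whatever the delay. The lower bound allows continuous event detection, unlimited memory and any number of pending impulses. The matching controller samples once per delay interval. For plants that are merely $C^1$, the worst-case count is at least of order $T/\ln T$, so the linear count of existing event-triggered schemes is then optimal up to a logarithm.

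## I. Introduction

An impulsive controller acts at isolated instants and otherwise leaves the plant alone. The number $N(T)$ of interventions on $[0,T]$ is a natural measure of its cost, and reducing this number is a main reason for triggering impulses by events (see, e.g., [1]).

Zhang and Braverman [2] introduced actuation delays into this problem. Their controller commands an impulse $g(x(t_k))$ when a Lyapunov function reaches the threshold $ae^{-bt}$, and the impulse arrives $\tau$ time units later. Under a smallness condition on $\tau$, they proved asymptotic stability and a constant lower bound on the inter-event times, which gives $N(T)=O(T)$. The approach has been extended to discrete-time systems [3] and to pinning control of networks [4], where the guarantee is again a constant lower bound. Event-triggered pulse control with model learning was developed in [5] for linear stochastic systems, and predictor feedback compensates long delays when a model is available [6]. These works do not say how small $N(T)$ can be.

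If the vector field is known exactly, or if $\tau=0$, one impulse brings the state to the origin. The question has content when a delay is present and the plant is known only through bounds. This is how the controller in the example of [2] is certified. Impossibility theorems for feedback under such nonparametric uncertainty go back to Xie and Guo [7] and Xue and Guo [8]. They concern the size of the uncertainty that can be tolerated at a fixed update rate. To our knowledge, the minimal number of delayed impulses has not been determined.

We study this number for fully actuated autonomous plants with exact measurements, and obtain the following results.

(a) In dimension $n\ge2$, every deterministic causal controller that keeps all plants of a $C^s$ class in a fixed ball satisfies, for one of these plants,
$$\lambda\int_0^\infty s^{-N(t)}\,dt\le\ln\frac1{\|x_0\|}+C.$$
Here $\lambda$ is any number below the growth rate $\mu$ of the class, and $C$ does not depend on the controller or on $x_0$.

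(b) This inequality is sharp. For every delay and all sufficiently small initial states, a controller without a plant model attains the corresponding count, with $\mu$ in place of $\lambda$. The threshold trigger of [2], combined with the same impulses, also needs only $O(\ln T)$ events.

(c) For $n\ge2$, smoothness is essential to this gain. Plants that are only $C^1$ force a count of order at least $T/\ln T$. At the other extreme, no prescribed bound $o(\ln T)$ holds for all $C^\infty$ plants of the class.

Several ideas are borrowed. The lower bound is a resisting-oracle argument in the sense of [9], as are those of [7], [8], and it resembles the bounds on the order of root-finding methods in [10]. The additional difficulty here is that the controller observes whole arcs of an autonomous system and can return to them. The upper bound combines Carleman linearization [11] with a regularized form of Prony's method. Fitting a filter of bounded norm and commuting it with an unknown ideal filter is a device from adaptive signal recovery (see [12] and its references).

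*Notation.* We write $\|\cdot\|$ for the Euclidean norm and the induced norms, $\mathcal B(R)$ for the open ball of radius $R$ about the origin, and $\mathrm D^jf$ for the $j$th derivative of $f$. For $s>1$, put $d=\lceil s\rceil-1$. Then $\|f\|_s$ is the largest of the numbers $\sup\|\mathrm D^jf\|$, $1\le j\le d$, and the Hölder constant of $\mathrm D^df$ with exponent $s-d$.

## II. Preliminaries

We consider the system
$$
\begin{cases}
\dot x(t)=f(x(t)), & t\ne t_k+\tau,\\
\Delta x(t_k+\tau)=u_k, & k=1,2,\dots,\\
x(0)=x_0\in\mathbb R^n,
\end{cases}\tag{1}
$$
where $\tau>0$ is known and solutions are right continuous. The controller selects event times $0\le t_1<t_2<\cdots$ and inputs $u_k\in\mathbb R^n$. There may be finitely many events, and otherwise $t_k\to\infty$. We set $t_0=0$ and $N(t)=\#\{k\ge1:t_k\le t\}$.

Fix $0<\mu\le M$. The unknown plant satisfies one of two assumptions.

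**Assumption II.1** (class $\mathcal F_s$, $s>1$). $f(0)=0$, $\|f\|_s\le M$, and $x^Tf(x)\le\mu\|x\|^2$ for all $x$.

**Assumption II.2** (class $\mathcal F_1$). $f$ is $C^1$, $f(0)=0$, and $\|\mathrm Df(x)\|\le\mu$ for all $x$.

Plants of both classes satisfy the hypotheses that [2] places on the flow, with $V(x)=\|x\|$ and rate $\mu$. In particular, $\|x(t)\|$ grows at most like $e^{\mu t}$ between impulses.

**Definition 1.** A controller assigns event times and inputs to each initial state and each plant of the class. It is *causal* if the following holds for every $x_0$ and $t$: whenever $\tilde f=f$ at all states visited under $f$ during $[0,t]$, the two closed loops have the same event times and inputs in $[0,t)$.

**Definition 2.** A *budget* is a nondecreasing, right continuous function $\bar N:[0,\infty)\to\{0,1,2,\dots\}$. Its integral is
$$I(\bar N)=\int_0^\infty s^{-\bar N(t)}\,dt .$$
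Given $R>0$, its *radius* $\sigma(\bar N)$ is the supremum of the $\sigma\ge0$ for which some causal controller ensures $N(t)\le\bar N(t)$ and $x(t)\in\mathcal B(R)$ for all $t\ge0$, $x_0\in\mathcal B(\sigma)$ and $f\in\mathcal F_s$.

**Remark 1.** By uniqueness of solutions, every deterministic rule based on the observed past is causal. This includes the triggers of [2], adaptive schemes, and schemes that command new impulses while earlier ones are pending. No continuity of the rule is required.

## III. Continuous Event Detection

In this section the controller may observe the entire trajectory. It then knows $f$ along finitely many arcs. At distance $r$ from these arcs, a $C^s$ plant remains undetermined by an amount of order $r^s$. We use this freedom to displace the state while an impulse is pending, in a direction that keeps the future trajectory away from the known arcs.

**Theorem 1.** *Let $n\ge2$, $\tau>0$, $s\ge1$ and $0<\|x_0\|<R$. Suppose that a causal controller keeps the solution of (1) in $\mathcal B(R)$ for every $C^\infty$ plant in $\mathcal F_s$.*

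*(i) If $s>1$, then for each $\lambda\in(0,\mu)$ there is $f\in\mathcal F_s$ for which*
$$\lambda\int_0^\infty s^{-N(t)}\,dt\le\ln\frac1{\|x_0\|}+C_1,\tag{2}$$
*where $C_1$ depends only on $n,s,\tau,\lambda,\mu,R$.*

*(ii) If $s=1$, there is $f\in\mathcal F_1$ for which $\liminf_{T\to\infty}N(T)\ln T/T>0$.*

*(iii) If $s>1$ and $\varphi$ is a nondecreasing function with $\varphi(T)=o(\ln T)$, there is a $C^\infty$ plant in $\mathcal F_s$ for which $N(T)\ge\varphi(T)$ for all large $T$.*

*Proof.* In cases (ii) and (iii), take $\lambda=\mu/2$. Put
$$\nu=\frac{\mu+\lambda}2,\qquad\omega=\frac{\mu-\lambda}2,\qquad\kappa=1-e^{-\nu\tau/2},$$
and, for $k\ge0$,
$$w_k=\frac1{(k+1)(k+2)},\qquad\tau_k=\tau-\frac{\tau}{2(k+1)}.$$
Then $\sum_kw_k=1$, $\tau/2\le\tau_k<\tau$ and $\tau_{k+1}-\tau_k=\tau w_k/2$.

We use a sequence of exponents $s_k$. In case (i), $s_k=s$. In case (ii), $s_k=1+w_k$. In case (iii), $s_k\ge s$ is a nondecreasing unbounded sequence, specified at the end. In each case $s_k\ge1+\beta w_k$ for some $\beta\in(0,1]$ depending only on $s$. Below, $c$ and $C$ denote positive constants depending only on $n,s,\tau,\lambda,\mu,R$.

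**Step 1: the perturbations.** Let $0<r<R$, and let $K$ be a closed set containing $0$ and the complement of $\mathcal B(2R)$. Convolve the indicator of $\{\operatorname{dist}(\cdot,K)\ge r/2\}$ with a standard mollifier of radius $r/4$. This gives a smooth function $\chi:\mathbb R^n\to[0,1]$ with $\|\mathrm D^j\chi\|\le c_jr^{-j}$, where $c_j$ depends only on $n$ and $j$. It vanishes where $\operatorname{dist}(\cdot,K)<r/4$ and equals one where $\operatorname{dist}(\cdot,K)\ge3r/4$.

The $k$th perturbation will have the form
$$h_k(y)=\varepsilon_k\chi(y)\theta,\qquad\varepsilon_k=\eta w_k^2(r/R)^{s_k},\qquad\|\theta\|\le1,\tag{3}$$
where $K,r,\theta$ depend on $k$ and $\eta>0$ is small. In this step the constants $C$ do not depend on $\eta$.

We have $\|\mathrm D^jh_k\|\le c_jR^{-j}\eta w_k^2$ whenever $j\le s_k$. If $s>1$, interpolation between the bounds on $\mathrm D^d\chi$ and $\mathrm D^{d+1}\chi$ gives $\|h_k\|_s\le C\eta w_k^2$. Moreover, $\mathrm Dh_k(y)\ne0$ implies $r\le4\|y\|$, so
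$$\|\mathrm Dh_k(y)\|\le C\eta w_k^2\min\{1,(\|y\|/R)^{\beta w_k}\}.\tag{4}$$

For small $\eta$, every finite or infinite sum $f(x)=\nu x+\sum_kh_k(x)$ therefore belongs to $\mathcal F_s$ and satisfies $\|\mathrm Df-\nu\,\mathrm{Id}\|\le\omega$. Between impulses, its solutions obey
$$\frac{d}{dt}\|x\|\ge\lambda\|x\|,\qquad\|\dot x\|\le\mu\|x\|.\tag{5}$$

Next, let $y$ and $\tilde y$ be trajectories of two such plants, with no impulses after a time $\bar t+\tau$. Let $H$ be a finite sum of perturbations (3) with distinct indices, and set
$$E(t)=\int_0^1\mathrm DH\big(\tilde y(t)+\xi(y(t)-\tilde y(t))\big)\,d\xi .$$
We claim that
$$\int_{\bar t}^\infty\|E(t)\|\,dt\le C\eta.\tag{6}$$

Put $\varrho=\max\{\|y\|,\|\tilde y\|\}/R$. By (4), the contribution of $h_j$ to $\|E\|$ is at most $C\eta w_j^2\min\{1,\varrho^{\beta w_j}\}$. If $\varrho>4$, at most a fraction $8/\varrho$ of the segment $[\tilde y,y]$ lies in $\mathcal B(2R)$, and $h_j$ vanishes outside that ball. Hence the contribution is at most $C\eta w_j^2/\varrho$ for $\varrho\ge1$.

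After $\bar t+\tau$, either $\varrho\equiv0$, in which case $E=0$, or $\varrho>0$ and $\dot\varrho\ge\lambda\varrho$ almost everywhere by (5). Changing the variable from $t$ to $\varrho$, we bound the integrated contribution of $h_j$ by
$$C\eta w_j^2\Big(\tau+\frac1{\lambda\beta w_j}+\frac1\lambda\Big).$$
Summation over $j$ proves (6).

We now fix $\eta$ so small that, in addition, $\eta\tau e^{\mu\tau}\le R/4$ and the constant in (6) satisfies $e^{C\eta}-1\le\kappa/4$.

**Step 2: the induction.** We construct smooth plants $f_k(x)=\nu x+\sum_{j<k}h_j(x)$ and numbers $A_k$. The closed loop with $f_k$ will have at least $k$ events, and its first $k$ event times and inputs will be shared by all later plants.

Let $z_k$ be the solution for $f_k$ when only these first $k$ impulses are applied. Let $S_k$ be the set of times $t\ge t_k+\tau_k$ at which
$$\operatorname{dist}\big(z_k(t),\ \{0\}\cup z_k([0,t-\tau/2])\big)<Re^{-A_k+\lambda(t-t_k)}.$$
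The induction hypothesis is that its Lebesgue measure satisfies
$$|S_k|\le\tau w_k/4.\tag{7}$$
For $k=0$ we have $z_0(t)=e^{\nu t}x_0$, and $S_0$ is empty if $A_0=\ln\big(R/(\kappa\|x_0\|)\big)$.

Assume (7) for some $k$. Then $z_k$ is unbounded. Since the controller keeps the solution for $f_k$ in $\mathcal B(R)$, it must generate another event, at a time $\bar t=t_{k+1}$. On $[0,\bar t+\tau)$ the closed-loop solution is $z_k$, so $z_k$ lies in $\mathcal B(R)$ there. Define
$$G=[\bar t+\tau_k,\ \bar t+\tau_{k+1}]\setminus S_k,\qquad r=Re^{-A_k+\lambda(\bar t-t_k)},$$
and let $K$ be the closure of $\{0\}\cup z_k([0,\bar t])\cup(\mathbb R^n\setminus\mathcal B(2R))$.

By (7), $|G|\ge\tau w_k/4$. For $t\in G$ we have $t-\tau/2\ge\bar t$, and therefore
$$r\le\|z_k(t)\|<R,\qquad\operatorname{dist}(z_k(t),K)\ge r.\tag{8}$$
In particular, $r<R$ and $A_k>0$.

With this $K$ and $r$, consider the plants $f^\theta=f_k+\varepsilon_k\chi\theta$, $\|\theta\|\le1$. They equal $f_k$ near $K$. By right continuity, they equal $f_k$ along the closed-loop trajectory up to some time beyond $\bar t$. By causality, they all produce the same first $k+1$ event times and inputs.

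Let $y_\theta$ be the solution for $f^\theta$ with only these $k+1$ impulses. All $y_\theta$ agree on $[0,\bar t]$, and $y_0=z_k$ on $[0,\bar t+\tau)$.

**Step 3: sensitivity to $\theta$.** The difference $\Xi=y_\theta-y_{\theta'}$ is continuous, because the impulses cancel. It vanishes on $[0,\bar t]$ and afterwards satisfies
$$\dot\Xi=(\nu\,\mathrm{Id}+E(t))\,\Xi+\varepsilon_k\chi(y_\theta(t))(\theta-\theta'),$$
where $E$ is as in Step 1 with $H(y)=f^{\theta'}(y)-\nu y$. By (6), the transition matrices of $E$ differ from the identity by at most $\kappa/4$. Put
$$\Lambda(t)=\varepsilon_ke^{\nu(t-\bar t)},\qquad J(t)=\int_{\bar t}^te^{-\nu(v-\bar t)}\chi(y_\theta(v))\,dv .$$
Since $\chi\ge0$, variation of constants gives, for $t\ge\bar t$,
$$\Big(1-\frac\kappa4\Big)\Lambda(t)J(t)\|\theta-\theta'\|\le\|\Xi(t)\|\le\Big(1+\frac\kappa4\Big)\Lambda(t)J(t)\|\theta-\theta'\|.\tag{9}$$
The function $J$ is nondecreasing and at most $1/\nu$. Thus
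$$\|y_\theta(v)-y_0(v)\|\le2\Lambda(v)/\nu\qquad\text{for all }v\ge0.\tag{10}$$

On $[\bar t,\bar t+\tau]$, Gronwall's inequality gives $\|y_\theta-y_0\|\le\varepsilon_k\tau e^{\mu\tau}\le r/4$. Together with (8), this shows that $\chi(y_\theta(v))=1$ for $v\in G$. Hence $J(t)\ge e^{-\nu\tau}\tau w_k/4$ for $t\ge\bar t+\tau_{k+1}$.

For such $t$ and $0\le v\le t-\tau/2$, we have $\Lambda(v)\le(1-\kappa)\Lambda(t)$. Since $(1-\kappa/4)-(1+\kappa/4)(1-\kappa)\ge\kappa/2$, estimate (9) yields
$$\min\{\|\Xi(t)\|,\ \|\Xi(t)-\Xi(v)\|\}\ge c\,w_k\Lambda(t)\|\theta-\theta'\|.\tag{11}$$

**Step 4: choice of $\theta$.** Fix $t\ge\bar t+\tau_{k+1}$ and $\zeta\in(0,1]$. Call $\theta$ *bad at $t$* if
$$\operatorname{dist}\big(y_\theta(t),\ \{0\}\cup y_\theta([0,t-\tau/2])\big)<\zeta\Lambda(t).$$
We estimate the probability of this event when $\theta$ is uniform in the unit ball.

The impulse times divide $[0,t-\tau/2]$ into at most $k+2$ intervals on which all $y_\theta$ are continuous. Consider one of them. If $\|y_\theta(t)-y_\theta(v)\|<\zeta\Lambda(t)$ for some $v$ in this interval, then (10) gives
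$$\big|\,\|y_0(v)\|-\|y_0(t)\|\,\big|\le(1+4/\nu)\Lambda(t).$$
By (5), the $v$ satisfying this inequality form a subinterval $U$, independent of $\theta$, and $\int_U\|y_0(v)\|\,dv\le C\Lambda(t)$. By (5) and (10), all speeds $\|\dot y_\theta(v)\|$ are bounded by the single function
$$\mu\big(\|y_0(v)\|+2\Lambda(v)/\nu\big),$$
whose integral over $U$ is at most $C\Lambda(t)$. We can therefore cut $U$ into at most $C/\zeta$ pieces, on each of which every $y_\theta$ moves by at most $\zeta\Lambda(t)$.

Suppose $\theta$ and $\theta'$ are bad through times $v$ and $v'$ in the same piece. Then $\|\Xi(t)-\Xi(v)\|\le3\zeta\Lambda(t)$, and (11) gives $\|\theta-\theta'\|\le C\zeta/w_k$. The same bound holds if both are bad through the point $0$.

The bad set is thus covered by $C(k+2)/\zeta$ sets of diameter at most $C\zeta/w_k$. Since $n\ge2$, a set of diameter $\delta$ has probability at most $\min\{1,\delta^n\}\le\delta^2$. Using $k+2\le1/w_k$, we obtain
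$$\mathbb P(\theta\text{ is bad at }t)\le C\zeta w_k^{-3}.\tag{12}$$

Now take $\zeta=c_*w_k^4e^{-\omega(t-\bar t)}$ with a constant $c_*\le1$. The bad pairs $(\theta,t)$ form a Borel set, because $y_\theta(v)$ is continuous in $\theta$ and right continuous in $v$. By (12) and Fubini's theorem, the expected measure of the set of bad times is at most $Cc_*w_k$. Since $w_{k+1}\ge w_k/3$, this is at most $\tau w_{k+1}/4$ for a small $c_*$ independent of $k$.

Choose a $\theta$ whose bad times have at most this measure, and set
$$f_{k+1}=f^\theta,\qquad Re^{-A_{k+1}}=c_*w_k^4\varepsilon_k .$$
Because $\nu-\omega=\lambda$, the bad times are exactly $S_{k+1}$. This proves (7) for $k+1$. From (3) and the definition of $r$,
$$A_{k+1}\le s_k\big(A_k-\lambda(t_{k+1}-t_k)\big)+C\ln(k+2).\tag{13}$$

**Step 5: the limiting plant.** Let $f(x)=\nu x+\sum_{k\ge0}h_k(x)$, which belongs to $\mathcal F_s$. Every $h_j$ with $j\ge k$ vanishes on $z_k([0,t_{k+1}])$. By causality, the closed loops with $f$ and $f_k$ have the same events before $t_{k+1}$. Hence the event times for $f$ are exactly $t_1,t_2,\dots$.

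Put $P_0=1$ and $P_{k+1}=s_kP_k$. Dividing (13) by $P_{k+1}$, summing, and using $A_m>0$, we get
$$\lambda\sum_{k<m}\frac{t_{k+1}-t_k}{P_k}\le A_0+C\sum_{k<m}\frac{\ln(k+2)}{P_{k+1}}\qquad\text{for all }m.\tag{14}$$

In case (i), $P_k=s^k$. The series on the right converges, and the left side tends to the left side of (2).

In case (ii), $1\le P_k\le e$, so $t_m=O(m\ln m)$. Since $T<t_{N(T)+1}$, assertion (ii) follows.

In case (iii), $f$ is $C^\infty$, because each $j$ satisfies $j\le s_k$ for all large $k$. The right side of (14) is bounded, so $t_{k+1}=O(s_k^k)$. Let $T_k^*=\inf\{T\ge1:\varphi(T)>k\}$. Since $\varphi(T)=o(\ln T)$, we have $(\ln T_k^*)/k\to\infty$. We may therefore choose the sequence $s_k$, in advance, so that $s_k^{2k}\le T_k^*$ for large $k$. Then $t_{k+1}\le T_k^*$ for large $k$. If $T$ is large and $N(T)=k$, it follows that $T<T_k^*$, and so $\varphi(T)\le k$. ∎

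**Remark 2.** Since $N$ is nondecreasing, the integral in (2) is at least $Ts^{-N(T)}$. Thus the same plant satisfies, for every $T>0$,
$$N(T)\ge\log_sT-\log_s\frac{\ln(1/\|x_0\|)+C_1}{\lambda}.$$
Only boundedness of the state was required of the controller. Since $\eta$ can be decreased at the cost of a larger $C_1$, the plant can be taken arbitrarily close to the linear system $\dot x=\nu x$.

**Remark 3.** For small $\tau$, Theorem 1 of [2] with $g(x)=-x$ stabilizes all of $\mathcal F_1$ uniformly with $N(T)=O(T)$. By (ii), no trigger or impulse law can improve this order by more than a factor $\ln T$ without further information about the plant.

**Remark 4.** The hypothesis $n\ge2$ cannot be dropped. If $n=1$ and $s>1$, two impulses bring every sufficiently small $x_0$ to zero, uniformly over $\mathcal F_s$.

If the free solution is constant, the single input $-x_0$ suffices. Otherwise the free solution is strictly monotone. Let $\Delta_j$ be its increment over $[j\tau,(j+1)\tau]$. From $\ddot x=f'(x)\dot x$ we get
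$$\dot x(t)=\dot x(0)e^{f'(0)t}(1+o(1))\quad\text{on }[0,4\tau],$$
uniformly in $f$ as $x_0\to0$. Hence $\Delta_0,\dots,\Delta_3$ have comparable size, and $\Delta_2^2/\Delta_1=\Delta_3(1+o(1))$.

At $t_1=3\tau$, command $u_1=x(\tau)-x(3\tau)-\Delta_2^2/\Delta_1$. The state $x(4\tau)=x(\tau)+o(|\Delta_3|)$ then equals a recorded state $x(v)$ with $0<v<2\tau$. At $t_2=4\tau$, command $u_2=-x(v+\tau)$. Since the plant is autonomous, $x(5\tau)=0$.

## IV. Periodic Event Detection

We now show that Theorem 1(i) is sharp, even if the state is sampled only at multiples of $\tau$ and at most one impulse is pending. Throughout this section, $s>1$ and $n\ge1$. Put
$$p=\binom{n+d}{d}-1,\qquad\ell=2p\tau .$$

At an event time $t_k$, the controller takes the last $2p$ samples,
$$y_j=x\big(t_k-(2p-1-j)\tau\big),\qquad0\le j\le2p-1.$$
If $x(t_k)=0$, it sets $u_k=0$. Otherwise, it finds the vector $\hat c\in\mathbb R^p$ that minimizes
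$$\sum_{j=0}^{p-1}\Big\|y_{j+p}-\sum_{i=0}^{p-1}c_iy_{j+i}\Big\|^2+\|x(t_k)\|^{2s}\|c\|^2,\tag{15}$$
and commands
$$u_k=-\sum_{i=0}^{p-1}\hat c_iy_{p+i}.\tag{16}$$
This linear least-squares rule depends on the plant class only through $n$ and $s$.

**Lemma 1.** *There is $C_0\ge1$, depending only on $n,s,\tau,M$, with the following property. If $f\in\mathcal F_s$, $t_k-t_{k-1}\ge\ell$, $t_{k+1}>t_k$ and $\|x(t_k)\|\le1$, then the input (16) gives*
$$\|x(t_k+\tau)\|\le C_0\|x(t_k)\|^s .$$

*Proof.* Put $\varepsilon=\|x(t_k)\|$ and $y_{2p}=x((t_k+\tau)^-)$. The case $\varepsilon=0$ is trivial. All implied constants below depend only on $n,s,\tau,M$. The points $y_0,\dots,y_{2p}$ lie on one impulse-free arc, along which $\|x\|\le e^{M\ell}\varepsilon$.

Let $\mathbf m(x)\in\mathbb R^p$ list the monomials of degrees $1,\dots,d$. By Taylor's formula, $f$ is a polynomial of degree at most $d$ without constant term, up to an error $O(\|x\|^s)$. Monomials of degree at least $d+1$ are also $O(\|x\|^s)$ on bounded sets. Along the arc we therefore have
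$$\frac d{dt}\mathbf m(x)=\mathcal A\,\mathbf m(x)+O(\varepsilon^s)$$
for a constant matrix $\mathcal A$ with $\|\mathcal A\|=O(1)$. Consequently,
$$\mathbf m(y_j)=e^{j\tau\mathcal A}\mathbf m(y_0)+O(\varepsilon^s),\qquad0\le j\le2p.$$

Let $\pi$ be the characteristic polynomial of $e^{\tau\mathcal A}$. It is monic of degree $p$ and has bounded coefficients. Let $Z$ be the shift $(Zy)_j=y_{j+1}$. The coordinates of $x$ are among the entries of $\mathbf m(x)$, so the Cayley–Hamilton theorem gives
$$(\pi(Z)y)_j=O(\varepsilon^s),\qquad0\le j\le p.\tag{17}$$
Taking for $c$ the negatives of the lower coefficients of $\pi$, we see that the minimum of (15) is $O(\varepsilon^{2s})$.

Put $\hat\pi(z)=z^p-\sum_i\hat c_iz^i$ and $r_j=(\hat\pi(Z)y)_j$. The bound on the minimum shows that $\|\hat c\|=O(1)$ and $r_j=O(\varepsilon^s)$ for $j<p$. By (17),
$$(\pi(Z)r)_0=(\hat\pi(Z)\pi(Z)y)_0=O(\varepsilon^s).$$
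Since $\pi$ is monic, it follows that $r_p=O(\varepsilon^s)$. Finally, $r_p=y_{2p}+u_k=x(t_k+\tau)$. ∎

Given a budget with finite integral, let $T_k=\inf\{t:\bar N(t)\ge k\}$ and use the event times
$$t_k=\tau\lceil T_k/\tau\rceil+k\ell,\qquad k\ge1.\tag{18}$$

**Theorem 2.** *For all $\tau,R>0$ there is $C_2$, depending only on $n,s,\tau,M,R$, such that the following holds. If $I=I(\bar N)<\infty$, the controller (16), (18) satisfies $N\le\bar N$. For every $f\in\mathcal F_s$ and every $x_0\ne0$ with*
$$\xi:=\ln\frac1{\|x_0\|}-\mu I-C_2>0,$$
*the solution satisfies*
$$\|x(t)\|\le R\exp\big(-\xi\,s^{N(t-\tau)}\big),\qquad t\ge0.\tag{19}$$
*In particular, the origin is asymptotically stable, and these solutions decay faster than any exponential.*

*Proof.* The times (18) are multiples of $\tau$, are at least $\ell$ apart, and satisfy $T_k\le t_k\le T_k+\tau+k\ell$. Hence $N\le\bar N$. Integrating the identity $s^{-\bar N(t)}=(s-1)\sum_{k>\bar N(t)}s^{-k}$ gives $I=(s-1)\sum_{k\ge1}s^{-k}T_k$. Therefore
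$$\sum_{k\ge0}s^{-k}(t_{k+1}-t_k)=(s-1)\sum_{k\ge1}s^{-k}t_k\le I+C',\tag{20}$$
where $C'=(s-1)\sum_{k\ge1}s^{-k}(\tau+k\ell)$.

Define
$$B_1=\ln\frac1{\|x_0\|}-\mu t_1,\qquad B_{k+1}=sB_k-\ln C_0-\mu(t_{k+1}-t_k).$$
Put $C''=M\tau+\max\{0,\ln(1/R)\}$ and $C_2=MC'+(\ln C_0)/(s-1)+C''$. Dividing the recursion by $s^k$ and summing, we obtain from (20) that
$$s^{-k}B_{k+1}\ge\ln\frac1{\|x_0\|}-\mu(I+C')-\frac{\ln C_0}{s-1}\ge\xi+C''>0 .$$

By induction, using Lemma 1 and the growth rate $\mu$,
$$\|x(t)\|\le\exp\big(-B_{k+1}+\mu(t-t_{k+1})\big)\qquad\text{whenever }N(t-\tau)=k.$$
Indeed, this bound at $t=t_{k+1}$ gives $\|x(t_{k+1})\|\le e^{-B_{k+1}}\le1$, so Lemma 1 applies at the next step. Since $t<t_{k+1}+\tau$, estimate (19) follows.

In particular, $\|x(t)\|\le Re^{\mu I+C_2}\|x_0\|$, which proves stability. The convergence of the series in (20) gives $t_{k+1}=o(s^k)$. Hence $s^{N(t-\tau)}/t\to\infty$, which proves the assertion on decay. ∎

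**Corollary 1.** *Let $n\ge2$, $s>1$ and $\tau,R>0$. A budget has positive radius if and only if $I(\bar N)<\infty$. In that case, for each $\lambda\in(0,\mu)$,*
$$\lambda I(\bar N)-C_1\le\ln\frac1{\sigma(\bar N)}\le\mu I(\bar N)+C_2 .$$

*Proof.* Theorem 2 gives sufficiency and the upper bound. If $N\le\bar N$, the integral in (2) is at least $I(\bar N)$. Hence Theorem 1(i) gives necessity and the lower bound. ∎

**Remark 5.** The budget $\bar N(t)=\lfloor\log_s((t+e)\ln^\gamma(t+e))\rfloor$, $\gamma\ge0$, has positive radius exactly when $\gamma>1$. The optimal worst-case count is thus $(1+o(1))\log_sT$. Continuous monitoring, state-dependent timing and several pending impulses do not enlarge the set of feasible budgets.

The schedule (18) generates events even when the plant needs no help. To avoid this, we can use the periodic trigger of [2], with sampling period $\tau$ and with the waiting time lengthened to $\ell$:
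$$t_{k+1}=\inf\{j\tau\ge t_k+\ell:\ j\in\mathbb N,\ \|x(j\tau)\|\ge ae^{-bj\tau}\},\qquad k\ge0.\tag{21}$$

**Theorem 3.** *Let $\tau,a,b>0$ satisfy $C_0a^{s-1}e^{(\mu+b)(s\tau+\ell)}<1$, and put $q=(\mu+sb)/(\mu+b)$. For every $f\in\mathcal F_s$ and $\|x_0\|<ae^{-(\mu+b)\ell}$, the controller (16), (21) gives*
$$\|x(t)\|\le ae^{2(\mu+b)\tau}e^{-bt},\qquad N(T)\le\log_q\Big(1+\frac{(q-1)T}{\ell}\Big).$$
*The origin is asymptotically stable.*

*Proof.* We show by induction that each event time satisfies
$$t_k>qt_{k-1}+\ell,\qquad\|x(t_k)\|\le ae^{(\mu+b)\tau}e^{-bt_k}.\tag{22}$$
The first inequality implies the second, because the sample at $t_k-\tau$ was then tested and found below the threshold. For $k=1$, the first inequality follows from the bound on $x_0$.

Assume (22) for $k$. The condition on $a$ gives $\|x(t_k)\|\le1$. By Lemma 1, for $t\in[t_k+\tau,t_{k+1}+\tau)$,
$$\frac{\|x(t)\|}{ae^{-bt}}\le C_0a^{s-1}e^{s(\mu+b)\tau}e^{(\mu+b)(t-qt_k)}<e^{(\mu+b)(t-qt_k-\ell)}.\tag{23}$$
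If $t_{k+1}$ is finite, the left side is at least one at $t=t_{k+1}$. This proves (22) for $k+1$.

It follows that $t_k\ge\ell(q^k-1)/(q-1)$, which is the bound on $N$. By (21) and (23), every sample other than those at event times is below the threshold. Every time $t$ follows such a sample by less than $2\tau$, with no impulse in between. This gives the bound on $\|x(t)\|$.

Finally, the condition on $a$ gives $C_0\|x(t_k)\|^{s-1}\le1$, so $\|x(t)\|\le\|x_0\|e^{\mu t}$ for all $t$. As in [2], the minimum of this increasing bound and the decreasing bound tends to zero uniformly in $t$ as $x_0\to0$. This proves stability. ∎

**Remark 6.** Since $q\to s$ as $b\to\infty$, the threshold trigger comes arbitrarily close to the optimal coefficient $1/\ln s$, on a neighborhood that shrinks with $b$.

The gain over [2] comes from the impulse law. To see this, let $g$ be a fixed map that is differentiable at the origin, with $g(0)=0$. Take $f(x)=\nu x$, where $0<\nu\le\mu$ and $-e^{\nu\tau}$ is not an eigenvalue of $\mathrm Dg(0)$. Near the origin, the input $g(x(t_k))$ leaves $\|x(t_k+\tau)\|\ge c\|x(t_k)\|$ for some $c>0$. Along a nonzero convergent solution, the triggers of [2] with $V=\|x\|$ then have bounded inter-event times, and $N(T)$ grows linearly.

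## V. An Illustrative Example

We take the parameters of the example in [2]: $n=3$, $\mu=8.01$, $\tau=0.05$ and $b=0.1$. The network studied there is linear near the origin. After multiplication by a smooth cutoff, it belongs to $\mathcal F_2$ for a suitable $M$. Suppose that the controller knows only that the plant lies in this class. Then $p=3$ and $\ell=0.3$, so each impulse is computed from six samples.

The inter-event bound of about $0.063$ obtained in [2] allows roughly $1.6\times10^4$ events on $[0,1000]$. For the trigger (21), we have $q=8.21/8.11$, and Theorem 3 allows at most $305$ events on this interval.

Next, consider the budget that permits the $k$th event from time $T_k=2^k/(k+2)^2$ onward. Its integral is
$$I=\sum_{k\ge1}(k+2)^{-2}\approx0.395 .$$
Theorem 2 gives asymptotic stability on a ball of radius $e^{-\mu I-C_2}$, with $\mu I\approx3.16$. Since $T_{19}>1000$, at most $18$ events occur on $[0,1000]$.

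The slightly sparser times $T_k=2^k/(k+2)$ give $I=\infty$. By Corollary 1, no causal controller that respects them can keep all plants of the class in a fixed ball, however small the nonzero initial state is.

The sufficient condition used in the example of [2] fails for $\tau\ge0.09$, whereas Theorems 2 and 3 apply to every delay. The price is locality. The example in [2] is global, while our neighborhoods depend on $\tau$ and $M$ through constants that we have not evaluated and that may be large.

## VI. Conclusions

For fully actuated uncertain $C^s$ plants with $s>1$ in dimension at least two, any positive actuation delay raises the worst-case number of impulses needed for uniform local stabilization from one to $(1+o(1))\log_sT$. The integral $\int_0^\infty s^{-\bar N(t)}\,dt$ decides which budgets are feasible, and it determines the logarithm of the admissible initial radius to leading order. For $C^1$ plants, the linear count of [2] is optimal up to a factor $\ln T$.

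Whether that factor can be removed for Lipschitz plants remains open. Our upper bounds also rely on exact measurements and exact impulses. A natural next step is to determine how the optimal count changes with measurement noise, or when the impulses act on only part of the state.
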